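# A short proof of strong convergence of an inertial subgradient extragradient algorithm for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeghad and Daili showed that an inertial subgradient extragradient algorithm with non-monotonic step sizes converges strongly to the minimum-norm solution of a solvable equilibrium problem in a real Hilbert space. The bifunction is pseudomonotone, of Lipschitz type on the whole space, weakly upper semicontinuous in its first variable, and convex and subdifferentiable in its second. The half-spaces used by the algorithm contain the feasible set. We give a short, self-contained proof for the full range of parameters. It needs no preliminary bound on the iterates, no subsequence lemma of Maingé type and no convexity of the solution set. Two examples show that the Lipschitz-type condition cannot be confined to the feasible set and that the condition on the half-spaces cannot be dropped.

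*Keywords:* Equilibrium problem, subgradient extragradient method, inertial method, minimum-norm solution, strong convergence.

*AMS Subject Classification 2010:* 90C33, 47J25, 65K15.

## 1 Introduction

Let $\mathscr S$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let $B:\mathscr H\times\mathscr H\to\mathbb R$. The equilibrium problem [2] reads

$$\text{find } v\in\mathscr S \text{ such that } B(v,t)\ge 0\quad\forall t\in\mathscr S. \tag{1}$$

We write $EQ(B,\mathscr S)$ for its solution set.

Extragradient methods for (1) were studied in [11]. The subgradient extragradient method [3] performs the second minimization of each step over a half-space. Hieu [5] combined it with Halpern's iteration [4] to solve (1), and inertial versions with adaptive step sizes appear in [9, 10]. Zeghad and Daili proposed Algorithm 1 below. Their main result [15, Theorem 1] is that it converges in norm to the solution $r$ of least norm.

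The usual proof of such a result rests on a recursion

$$\|v_{m+1}-r\|^2\le(1-\delta_m)\|v_m-r\|^2+\delta_m\Lambda_m. \tag{2}$$

One first shows that the iterates are bounded. One then estimates $\Lambda_m$ along subsequences on which $\|v_m-r\|$ asymptotically fails to decrease. The conclusion comes from the lemma of Saejung and Yotkaew [8] (Lemma 3 in [15]), which builds on lemmas of Maingé [7] and Xu [13]. This is the plan of [15]. It is also the plan of the shortest related argument we know, that of Khatibzadeh and Mohebbi [6, Theorem 2.3] for an abstract Halpern iteration without inertia.

The aim of this paper is to prove the theorem of [15] without these three stages. We obtain (2) with

$$\Lambda_m=\|r-e_m\|^2-\|s_m-e_m\|^2-cD_m/\delta_m,$$

where $s_m$ is the extrapolated point, $D_m$ is the squared residual, $c>0$ and $e_m\to0$. If $\Lambda_m\ge\eta>0$ infinitely often, this one inequality bounds $s_m$ along those indices, forces $D_m\to0$, and produces a solution of smaller norm than $r$. Hence $\limsup\Lambda_m\le0$ along the whole sequence, and it only remains to iterate (2).

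The ingredients have precedents. Distances to the anchor are compared, through identity (3) below, in [6]. Aoyama [1, Lemma 4.3] absorbs a perturbation into a moving anchor. Placing a residual divided by $\delta_m$ inside $\Lambda_m$ is a device we recall from work on split feasibility problems (see [12, 14], cited for this point from memory). Lemmas 2 and 3 are streamlined forms of standard estimates, cf. [15, Lemmas 4 and 5], and are proved here in full. Our contribution is to keep both negative terms in $\Lambda_m$ at once, which makes the three stages unnecessary.

Section 2 collects the elementary tools, and Section 3 contains the algorithm and the proof. Section 4 treats variational inequalities. Section 5 gives two examples concerning the hypotheses, and Section 6 concludes.

## 2 Basic definitions and lemmas

Strong and weak convergence are written $\to$ and $\rightharpoonup$. We use three textbook facts about $\mathscr H$: bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. We also use the identity

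$$\|(1-\theta)x+\theta y\|^2=(1-\theta)\|x\|^2+\theta\|y\|^2-\theta(1-\theta)\|x-y\|^2. \tag{3}$$

The point of a set $C$ nearest to $x$, when it exists and is unique, is denoted by $P_C(x)$.

**Definition 1.** The subdifferential of $h:\mathscr H\to\mathbb R$ at $t$ is
$$\partial h(t)=\{u\in\mathscr H: h(w)-h(t)\ge\langle u,w-t\rangle\ \ \forall w\in\mathscr H\}.$$

The following inequality is classical.

**Lemma 1.** *Let $h:\mathscr H\to\mathbb R$ be convex, and let $p$ minimize $h+\frac12\|\cdot-s\|^2$ over a convex set $C$. Then*
$$\|p-t\|^2\le\|s-t\|^2-\|p-s\|^2+2\big(h(t)-h(p)\big)\qquad\forall t\in C.$$

*Proof.* Compare the values at $p$ and at $(1-\theta)p+\theta t$, where $0<\theta<1$. Convexity and (3) give
$$0\le\theta\Big[2\big(h(t)-h(p)\big)+\|t-s\|^2-\|p-s\|^2-(1-\theta)\|p-t\|^2\Big].$$
Divide by $\theta$ and let $\theta\to0$. □

## 3 Algorithm and convergence analysis

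We work under the conditions of [15], read as explained in Remark 1.

**(H₁)** If $v,t\in\mathscr S$ and $B(v,t)\ge0$, then $B(t,v)\le0$.

**(H₂)** There are $L_1,L_2>0$ such that, for all $v,w\in\mathscr H$ and $t\in\mathscr S$,
$$B(v,w)-B(v,t)-B(t,w)\le L_1\|v-t\|^2+L_2\|t-w\|^2.$$

**(H₃)** For each $v\in\mathscr S$, the function $B(v,\cdot)$ is convex and subdifferentiable on $\mathscr H$.

**(H₄)** If $x_m\in\mathscr S$ and $x_m\rightharpoonup x$, then $\limsup_m B(x_m,t)\le B(x,t)$ for all $t\in\mathscr S$.

**(H₅)** The numbers $\delta_m\in(0,1)$, $\varepsilon_m>0$, $\sigma_m\ge0$ and $\omega_m\ge1$ satisfy
$$\delta_m\to0,\quad \sum\delta_m=\infty,\quad \frac{\varepsilon_m}{\delta_m}\to0,\quad \sum\sigma_m<\infty,\quad \sum(\omega_m-1)<\infty.$$

---

**Algorithm 1** ([15]).

**Initialization.** Take $v_0,v_1\in\mathscr S$, $\rho_1>0$, $\gamma>0$, $\zeta\in(0,1)$ and $\mu\in\big(0,\frac2{1+\zeta}\big)$.

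**Step 1.** Choose $\gamma_m\in[0,\gamma]$ with $\gamma_m\|v_m-v_{m-1}\|\le\varepsilon_m$, and set
$$s_m=(1-\delta_m)\big(v_m+\gamma_m(v_m-v_{m-1})\big).$$

**Step 2.** Find
$$t_m=\arg\min_{t\in\mathscr S}\Big(\rho_mB(s_m,t)+\tfrac12\|t-s_m\|^2\Big)$$
and a subgradient $u_m\in\partial B(s_m,\cdot)(t_m)$ satisfying the optimality condition of this problem, that is,
$$\mathscr S\subset\mathscr T_m:=\{t\in\mathscr H:\langle s_m-\rho_mu_m-t_m,\,t-t_m\rangle\le0\}.$$

**Step 3.** Find
$$v_{m+1}=\arg\min_{t\in\mathscr T_m}\Big(\mu\rho_mB(t_m,t)+\tfrac12\|t-s_m\|^2\Big).$$
With
$$D_m=\|s_m-t_m\|^2+\|v_{m+1}-t_m\|^2,\qquad M_m=B(s_m,v_{m+1})-B(s_m,t_m)-B(t_m,v_{m+1}),$$
set
$$\rho_{m+1}=\begin{cases}\min\Big\{\dfrac{\zeta D_m}{2M_m},\ \omega_m\rho_m+\sigma_m\Big\}&\text{if }M_m>0,\\[2mm] \omega_m\rho_m+\sigma_m&\text{otherwise.}\end{cases} \tag{4}$$

---

**Remark 1.** We have made explicit two conventions that the proof in [15] uses. Section 5 shows that the theorem is false if either is dropped.

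- In [15], (H₂) is described as a condition on $\mathscr H$, but the printed quantifier ranges over $\mathscr S$. It is applied there to $(s_m,t_m,v_{m+1})$, where only $t_m$ need lie in $\mathscr S$. We assume it only for triples of this kind.
- The vector $u_m$ is the subgradient supplied by the optimality condition, as in the proof of [15, Lemma 5(i)]. The inclusion $\mathscr S\subset\mathscr T_m$ is used in the proof of [15, Theorem 1].

**Remark 2.** As in [15], the theorem concerns any infinite sequence generated by the algorithm. Step 2 can always be carried out if (H₃) also holds at $v=s_m$, which [15] takes for granted. We omit the stopping test $s_m=t_m$ of [15], since the proof applies whether or not this equality occurs.

In the next two lemmas, (H₁)–(H₅) hold and the sequences are generated by Algorithm 1.

**Lemma 2.** *The sequence $\{\rho_m\}$ has a finite positive limit.*

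*Proof.* Let $L=\max\{L_1,L_2\}$. By (H₂), $M_m\le LD_m$. Since $\omega_m\rho_m+\sigma_m\ge\rho_m$, induction in (4) gives $\rho_m\ge\rho_*:=\min\{\rho_1,\zeta/(2L)\}$. Therefore
$$\log\frac{\rho_{m+1}}{\rho_m}\le\frac{\rho_{m+1}}{\rho_m}-1\le b_m:=\omega_m-1+\frac{\sigma_m}{\rho_*},\qquad\sum b_m<\infty.$$
Thus $\log\rho_m+\sum_{j\ge m}b_j$ is nonincreasing and bounded below, so $\log\rho_m$ converges. □

**Lemma 3.** *There are $c>0$ and $m_0$ such that, for all $m\ge m_0$ and all $t\in\mathscr S$,*
$$\|v_{m+1}-t\|^2\le\|s_m-t\|^2-cD_m+2\mu\rho_mB(t_m,t). \tag{5}$$

*Proof.* Put $x=s_m-t_m$ and $y=v_{m+1}-t_m$, so that $D_m=\|x\|^2+\|y\|^2$. Since $v_{m+1}\in\mathscr T_m$ and $u_m$ is a subgradient,
$$\langle x,y\rangle\le\rho_m\langle u_m,y\rangle\le\rho_m\big(B(s_m,v_{m+1})-B(s_m,t_m)\big)=\rho_m\big(M_m+B(t_m,v_{m+1})\big).$$
Apply Lemma 1 to Step 3 at the point $t\in\mathscr S\subset\mathscr T_m$, and then use the preceding inequality:
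$$\begin{aligned}\|v_{m+1}-t\|^2-\|s_m-t\|^2-2\mu\rho_mB(t_m,t)&\le-\|x-y\|^2-2\mu\rho_mB(t_m,v_{m+1})\\&\le-D_m+2(1-\mu)\langle x,y\rangle+2\mu\rho_mM_m\\&\le-\Big(1-|1-\mu|-\mu\zeta\frac{\rho_m}{\rho_{m+1}}\Big)D_m.\end{aligned}$$
The last line uses $2|\langle x,y\rangle|\le D_m$ and the bound $2\rho_{m+1}M_m\le\zeta D_m$ from (4). By Lemma 2, the last bracket tends to $\min\{\mu(1-\zeta),\,2-\mu(1+\zeta)\}>0$. Take $c$ to be half of this limit. □

**Theorem 1.** *Assume (H₁)–(H₅) and $EQ(B,\mathscr S)\ne\emptyset$. Then every sequence $\{v_m\}$ generated by Algorithm 1 converges in norm to $P_{EQ(B,\mathscr S)}(0)$, the unique solution of (1) of least norm.*

*Proof.* By (H₄), weak limits of sequences of solutions are solutions. A weak cluster point of a norm-minimizing sequence in $EQ(B,\mathscr S)$ is therefore a solution of least norm. Let $r$ be any such solution.

Write Step 1 as
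$$s_m=(1-\delta_m)v_m+\delta_me_m,\qquad e_m:=\frac{(1-\delta_m)\gamma_m}{\delta_m}(v_m-v_{m-1}).$$
Then $\|e_m\|\le\varepsilon_m/\delta_m\to0$ and $s_m-e_m=(1-\delta_m)(v_m-e_m)$. By (3),
$$\begin{aligned}\|s_m-r\|^2&=(1-\delta_m)\|v_m-r\|^2+\delta_m\|r-e_m\|^2-\delta_m(1-\delta_m)\|v_m-e_m\|^2\\&\le(1-\delta_m)\|v_m-r\|^2+\delta_m\big(\|r-e_m\|^2-\|s_m-e_m\|^2\big).\end{aligned}$$
By (H₁), $B(t_m,r)\le0$. Hence (5) with $t=r$ gives, for $m\ge m_0$,
$$\|v_{m+1}-r\|^2\le(1-\delta_m)\|v_m-r\|^2+\delta_m\Lambda_m,\qquad \Lambda_m:=\|r-e_m\|^2-\|s_m-e_m\|^2-\frac{cD_m}{\delta_m}. \tag{6}$$

Fix $\eta>0$. We claim that $\Lambda_m\le\eta$ for all large $m$. Otherwise, along a subsequence,
$$\|s_m-e_m\|^2+\frac{cD_m}{\delta_m}\le\|r-e_m\|^2-\eta. \tag{7}$$
All limits in this paragraph are taken along that subsequence. The right side of (7) tends to $\|r\|^2-\eta$. So $s_m$ is bounded and $D_m=O(\delta_m)\to0$, and after a further extraction we have $s_m\rightharpoonup q$ with $\|q\|^2\le\|r\|^2-\eta$. From $D_m\to0$ we get $v_{m+1}-s_m\to0$ and $t_m\rightharpoonup q$, so $q\in\mathscr S$. For every $t\in\mathscr S$, (H₄), (5) and Lemma 2 now yield
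$$B(q,t)\ge\limsup B(t_m,t)\ge\lim\frac{\|v_{m+1}-t\|^2-\|s_m-t\|^2}{2\mu\rho_m}=0.$$
Thus $q$ is a solution with $\|q\|<\|r\|$. This contradiction proves the claim.

Choose $N\ge m_0$ with $\Lambda_m\le\eta$ for all $m\ge N$. For these $m$, (6) gives $\|v_{m+1}-r\|^2-\eta\le(1-\delta_m)(\|v_m-r\|^2-\eta)$, and hence
$$\|v_{m+1}-r\|^2\le\eta+\|v_N-r\|^2\prod_{j=N}^m(1-\delta_j).$$
The product tends to $0$ because $\sum\delta_j=\infty$. As $\eta$ is arbitrary, $v_m\to r$. Since $r$ was any solution of least norm, that solution is unique. □

**Remark 3.** The last paragraph is the elementary argument behind Xu's lemma [13]. Compared with [15], the proof saves the following work.

- Inequality (7) replaces both the boundedness lemma and the subsequence lemma [15, Lemmas 6 and 3].
- Inertia enters only through $e_m\to0$. Neither $v_m-s_m$ nor $v_{m+1}-v_m$ has to be estimated.
- The single inequality (5), derived for all admissible $\mu$ at once, gives the descent estimate and also identifies weak limits as solutions.
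- Only the minimality of $\|r\|$ is used. Convexity of $EQ(B,\mathscr S)$ and the variational characterization of the projection onto it are not needed.

## 4 Application to variational inequality problem

For $\Psi:\mathscr H\to\mathscr H$, let $VI(\Psi,\mathscr S)$ be the set of $v\in\mathscr S$ such that $\langle\Psi(v),t-v\rangle\ge0$ for all $t\in\mathscr S$. This is $EQ(B,\mathscr S)$ for $B(v,t)=\langle\Psi(v),t-v\rangle$. For this bifunction $u_m=\Psi(s_m)$, and Steps 2 and 3 become
$$\begin{gathered}t_m=P_{\mathscr S}\big(s_m-\rho_m\Psi(s_m)\big),\qquad v_{m+1}=P_{\mathscr T_m}\big(s_m-\mu\rho_m\Psi(t_m)\big),\\ M_m=\langle\Psi(s_m)-\Psi(t_m),v_{m+1}-t_m\rangle.\end{gathered} \tag{8}$$
The inclusion $\mathscr S\subset\mathscr T_m$ holds automatically, because $t_m$ is the projection of $s_m-\rho_mu_m$ onto $\mathscr S$. We recover the application in [15, Section 4].

**Corollary 1.** *Let $\Psi$ be Lipschitz continuous on $\mathscr H$, with $VI(\Psi,\mathscr S)\ne\emptyset$. Suppose that $B(v,t)=\langle\Psi(v),t-v\rangle$ satisfies (H₁) and (H₄), and that (H₅) holds. Then the sequence $\{v_m\}$ generated by Algorithm 1 in the form (8) converges in norm to $P_{VI(\Psi,\mathscr S)}(0)$.*

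*Proof.* Condition (H₃) holds because $B(v,\cdot)$ is continuous and affine. If $K>0$ is a Lipschitz constant of $\Psi$, then
$$B(v,w)-B(v,t)-B(t,w)=\langle\Psi(v)-\Psi(t),w-t\rangle\le\tfrac K2\big(\|v-t\|^2+\|t-w\|^2\big).$$
This is (H₂), so Theorem 1 applies. □

## 5 Numerical illustrations

The following examples, computed exactly, justify the conventions in Remark 1. They play no part in the proof. In both, $\mathscr H=\mathbb R$, $\mu=1$, $\zeta=3/5$, $\gamma_m=\sigma_m=0$, $\omega_m=1$ and $\varepsilon_m=\delta_m^2$.

**Example 1** (the inequality in (H₂) on $\mathscr S$ alone is not enough). Let $\mathscr S=[1,2]$ and $B(v,t)=\Psi(v)(t-v)$, where $\Psi(v)=-1$ for $v\ge1$ and $\Psi(v)=-v/2$ for $v<1$. For $v\in\mathscr S$ we have $B(v,t)=v-t$. So (H₁), (H₃) and (H₄) hold, the inequality in (H₂) holds for $v,t,w\in\mathscr S$, and $EQ(B,\mathscr S)=\{2\}$. Take
$$v_0=v_1=\frac32,\qquad\rho_1=\frac34,\qquad\delta_m=\frac{3m+1}{(m+1)(2m+1)}.$$
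We show by induction that $v_m=1+\frac1{2m}$ and $\rho_m=\frac3{2(m+1)}$. Put $a=\frac1{m+1}$. Then $s_m=1-a$ and
$$s_m-\rho_m\Psi(s_m)=1-a+\tfrac34a(1-a)<1.$$
By (8), $t_m=1$, $\mathscr T_m=[1,\infty)$ and $v_{m+1}=s_m+\rho_m=1+a/2$. Moreover $D_m=5a^2/4$ and $M_m=a(1+a)/4$, so
$$\rho_{m+1}=\frac{3a}{2(1+a)}=\frac3{2(m+2)}.$$
This completes the induction. Hence $v_m\to1$, which is not a solution.

**Example 2** (an arbitrary subgradient is not enough). Let $\mathscr S=[-1,1]$ and
$$B(v,t)=v(t-v)+g(t)-g(v),\qquad g(t)=\max\{|t|-1,0\}.$$
Conditions (H₁)–(H₄) hold with $L_1=L_2=1/2$, and $EQ(B,\mathscr S)=\{0\}$. Take $v_0=v_1=1$, $\rho_1=3$ and $\delta_m=\frac1{m+1}$.

Suppose that $v_m=1$ and $\rho_m=3$. Then $s_m\in[\frac12,1)$, $t_m=P_{\mathscr S}(-2s_m)=-1$, and $\partial B(s_m,\cdot)(-1)=[s_m-1,s_m]$. The choice $u_m=s_m-1$ gives $\mathscr T_m=(-\infty,-1]$, which does not contain $\mathscr S$. The objective of Step 3 is decreasing on this half-line, so $v_{m+1}=-1$, $M_m=0$ and $\rho_{m+1}=3$. The symmetric choice at the next step returns to $1$. Thus $v_m=(-1)^{m-1}$ for $m\ge1$, and the sequence diverges.

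## 6 Conclusions

Under (H₁)–(H₅), the strong convergence theorem of Zeghad and Daili follows from the convergence of the step sizes, one proximal estimate and identity (3). Once both negative terms are kept in (6), a positive upper limit of $\Lambda_m$ would give a solution of norm below the minimum. This observation replaces the boundedness argument and the subsequence lemma of the usual proof, with no further restriction on the parameters.
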